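# A short proof that Inexact Restoration converges to CAKKT points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Ramos and Secchin introduced an inexact restoration (IR) method whose limit points satisfy the complementary approximate KKT (CAKKT) condition. Their theorem concerns infinite runs of the method and has four hypotheses: Lipschitz gradients, bounded and uniformly positive definite model matrices, bounded restored points, and a bound on the increase of the Lagrangian during restoration. We give a short, self-contained proof of this theorem for the same algorithm, with inexact subproblems included. Once the iterates are known to approach feasibility, the auxiliary variables and tolerances in the linearized constraints have no first-order effect on the line search. The classical argument for Armijo's rule then applies, and no lower bound on the step sizes is needed. The CAKKT multipliers are read from the stopping test of the subproblem. The proof uses only the last three hypotheses, so it also extends the theorem to continuously differentiable data.

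**Keywords:** nonlinear optimization, inexact restoration, sequential optimality conditions, line search

## 1 Introduction

This paper concerns the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$. An iteration of an Inexact Restoration (IR) method [10] first reduces the infeasibility. It then reduces the objective, or the Lagrangian, along a linearization of the constraints. Fischer and Friedlander [9] gave a line-search version of this scheme, and Bueno, Haeser and Martínez [7] combined it with multiplier estimates. A more recent general framework based on merit functions appears in [5].

Without a constraint qualification, the limit points of such methods are described by sequential optimality conditions. For IR, the traditional one is the approximate gradient projection condition [11]. Andreani, Ramos and Secchin [3] added auxiliary variables to the linearization and obtained the stronger *complementary approximate KKT* (CAKKT) condition of [2], which implies KKT under a very weak constraint qualification [1]. This is their main result, [3, Theorem 5.8]. It holds for infinite runs under hypotheses H1–H4, recalled in Section 4.

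The only proof of that theorem known to us is the original one, which passes through eleven auxiliary results. Four of them [3, Lemmas 4.1, 4.2, 5.2, 5.6] use the Lipschitz hypothesis H1 to bound the step sizes away from zero. Three more [3, Theorem 3.1, Corollary 3.2, Lemma 5.4] express CAKKT through a projected gradient and compare that gradient with the search direction.

Here we prove the theorem with three short lemmas and without H1. There are two simplifications.

- *We do not estimate the step size.* In the linearized constraints, the auxiliary variables are multiplied by constraint violations, and these tend to zero whatever the step sizes are. A first-order expansion therefore shows that vanishing trial steps cannot keep being rejected along directions that stay away from zero. This replaces the first group of results.
- *We do not characterize CAKKT.* The stopping test of the subproblem already involves a projection onto a polyhedron. The multipliers of that projection, added to the estimates kept by the algorithm, satisfy the definition of CAKKT. This replaces the second group.

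The individual tools are known. Arguing by contradiction from a rejected step is the textbook treatment of Armijo's rule [4, Proposition 1.2.1]. Lemmas 4.1 and 4.2 below are standard IR estimates, close to those in [3, 7, 9]; see [6] for a version of the summability argument without smoothness. We shorten them by shifting the merit function, a device familiar from penalty methods such as [8]. The multiplier computation is a condensed form of the first half of the proof of [3, Theorem 3.1], applied to a different vector. Our contribution is to show that these tools suffice.

Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the proof, followed by an example in which the theorem applies although the step sizes tend to zero. Section 5 concludes.

## 2 Preliminaries and notation

All norms are Euclidean. For a vector $v$, we write $v^+=\max\{v,0\}$ and $v^-=\min\{v,0\}$ componentwise, so that $v=v^++v^-$. The matrices $\nabla h(x)$ and $\nabla g(x)$ have the constraint gradients as columns. The Lagrangian and the infeasibility measure are

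$$\mathcal L(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x),\qquad \phi(x)=\|h(x)\|+\|g^+(x)\|.$$

**Definition 2.1** ([2]). A feasible point $\bar x$ is a *CAKKT point* if there are sequences $\xi^k\to\bar x$, $\hat\lambda^k\in\mathbb R^m$ and $\hat\mu^k\in\mathbb R^p_+$ such that, for all $i$ and $j$,

$$\nabla_x\mathcal L(\xi^k,\hat\lambda^k,\hat\mu^k)\to0,\qquad \hat\lambda_i^kh_i(\xi^k)\to0,\qquad \hat\mu_j^kg_j(\xi^k)\to0. \tag{1}$$

The definition in [3] also lists $\min\{-g_j(\xi^k),\hat\mu_j^k\}\to0$, which follows from (1). Indeed, if $g_j(\bar x)<0$, then $\hat\mu_j^k\to0$. If $g_j(\bar x)=0$, the absolute value of the minimum is at most $|g_j(\xi^k)|\to0$.

Beyond calculus, we use only the fact that the KKT conditions hold at a minimizer of a smooth function under affine constraints [4, Section 3.3]. We need it in the following form. Let $w$ be the orthogonal projection of $v$ onto a nonempty polyhedron

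$$\{z\mid \alpha_i^Tz=0\ \ \forall i,\quad b_j+\eta_j^Tz\le0\ \ \forall j\}.$$

Then there are $u_i\in\mathbb R$ and $\nu_j\ge0$ with

$$v-w=\sum_iu_i\alpha_i+\sum_j\nu_j\eta_j,\qquad (v-w)^Tw=-\sum_j\nu_jb_j. \tag{2}$$

The first identity is stationarity. The second follows by taking its inner product with $w$ and using $\alpha_i^Tw=0$ and the complementarity relation $\nu_j(b_j+\eta_j^Tw)=0$.

## 3 The Inexact Restoration method

The linearization introduced in [3] is the polyhedron

$$\mathbb L^+(y)=\left\{(s,\ell,d)\in\mathbb R^m\times\mathbb R\times\mathbb R^n\ \middle|\ \begin{aligned}s_ih_i(y)+\nabla h_i(y)^Td&=0\quad\forall i\\ g_j^-(y)+\ell g_j^+(y)+\nabla g_j(y)^Td&\le0\quad\forall j\end{aligned}\right\}, \tag{3}$$

which contains the origin. We restate [3, Algorithm 1] with the abbreviations

$$\mathcal L_k(x)=\mathcal L(x,\lambda^k,\mu^k),\qquad \Phi_k(x,\theta)=\theta\mathcal L_k(x)+(1-\theta)\phi(x),$$

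$$\Delta_k=\phi(x^k)-\phi(y^{k+1}),\qquad D_k=\mathcal L_{k+1}(y^{k+1})-\mathcal L_k(x^k)+\Delta_k.$$

---

**Algorithm 1** (Andreani, Ramos and Secchin)

The parameters are $r\in[0,1)$, $\theta_{-1}\in(0,1)$, $\sigma_{\min}>0$, $\gamma_c\in(0,1/2]$, $a>1$, $c\ge0$, a compact box $\Lambda=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, and tolerances $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$. Starting from $x^0\in\mathbb R^n$ and $(\lambda^0,\mu^0)\in\Lambda$, do the following for $k=0,1,\dots$

1. *Restoration.* Find $y^{k+1}$ with $\phi(y^{k+1})\le r\phi(x^k)$, taking $y^{k+1}=x^k$ when $x^k$ is feasible. Stop if no such point is found.

2. *Multipliers.* Choose $(\lambda^{k+1},\mu^{k+1})\in\Lambda$, in such a way that $\min\{-g(y^{k+1}),\mu^{k+1}\}\to0$ as $k\to\infty$.

3. *Optimization.* Choose a symmetric matrix $H_k$ and find $(s^k,\ell_k,d^k)$ such that, with all functions evaluated at $y^{k+1}$,

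$$|s_i^kh_i+\nabla h_i^Td^k|\le\varepsilon_k\quad\forall i,\qquad g_j^-+\ell_kg_j^++\nabla g_j^Td^k\le\varepsilon_k\quad\forall j, \tag{4}$$

$$\nabla\mathcal L_{k+1}^Td^k+\tfrac12(d^k)^TH_kd^k+\tfrac12\|(s^k,\ell_k)\|^2\le\varepsilon_k, \tag{5}$$

$$\big\|\operatorname{proj}_{\mathbb L^+(y^{k+1})}(v^k)\big\|\le\varepsilon_k,\quad\text{where } v^k=-(s^k,\ \ell_k,\ \nabla\mathcal L_{k+1}+H_kd^k). \tag{6}$$

4. *Penalty parameter.* Keep $\theta_k=\theta_{k-1}$ if $\theta=\theta_{k-1}$ satisfies (7) below. Otherwise take $\theta_k=(1+r)\Delta_k/(2D_k)$.

$$\Phi_{k+1}(y^{k+1},\theta)\le\Phi_k(x^k,\theta)-\tfrac{1-r}{2}\Delta_k. \tag{7}$$

5. *Line search.* If $d^k=0$, take $t_k=1$. Otherwise find $t_k\in[0,1]$ such that $t=t_k$ passes both tests below, and such that either $t_k=1$ or some $t=\hat t_k\in[t_k,at_k]$ fails at least one of them:

$$\mathcal L_{k+1}(y^{k+1}+td^k)\le\mathcal L_{k+1}(y^{k+1})-\tfrac{\sigma_{\min}}4t\|d^k\|^2-\gamma_ct\|(s^k,\ell_k)\|^2+t\varepsilon_k, \tag{8}$$

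$$\Phi_{k+1}(y^{k+1}+td^k,\theta_k)\le\Phi_k(x^k,\theta_k)-\tfrac{1-r}4\Delta_k+ct\varepsilon_k. \tag{9}$$

6. *Update.* Put $x^{k+1}=y^{k+1}+t_kd^k$.

---

**Remark 1.** Conditions (4)–(6) are the definition of an $\varepsilon_k$-approximate solution of the quadratic subproblem in [3, (17)–(19)]. That paper takes $c=2\|\mathbf 1\|$, where $\mathbf 1$ is the vector of ones. The value of $c$ plays no role in our convergence proof.

## 4 Convergence of the IR method

From now on we consider an infinite run of Algorithm 1. The hypotheses of [3, Theorem 5.8] are as follows.

**H1** The gradients of $f$, $h$ and $g$ are Lipschitz continuous.

**H2** For some constant $\sigma_{\max}$, the eigenvalues of every $H_k$ lie in $[\sigma_{\min},\sigma_{\max}]$.

**H3** The sequence $\{y^k\}$ is bounded.

**H4** For some $\beta>0$ and all $k$, $\ \mathcal L_{k+1}(y^{k+1})-\mathcal L_k(x^k)\le\beta\phi(x^k)$.

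We will not use H1.

### 4.1 Technical results

Step 1 gives

$$0\le(1-r)\phi(x^k)\le\Delta_k\le\phi(x^k), \tag{10}$$

while (5) and H2 give

$$\tfrac{\sigma_{\min}}2\|d^k\|^2+\tfrac12\|(s^k,\ell_k)\|^2\le-\nabla\mathcal L_{k+1}(y^{k+1})^Td^k+\varepsilon_k. \tag{11}$$

By H3 and the compactness of $\Lambda$, the gradients $\nabla\mathcal L_{k+1}(y^{k+1})$ are bounded. The right side of (11) thus grows at most linearly in $\|d^k\|$, so $\{(s^k,\ell_k,d^k)\}$ is bounded. Consequently $\{x^k\}$, $\{\phi(x^k)\}$ and $\{\mathcal L_k(x^k)\}$ are bounded too.

**Lemma 4.1.** *Under H4, there is $\bar\theta>0$ such that, for all $k$, we have $\bar\theta\le\theta_k\le\theta_{k-1}$ and (7) holds with $\theta=\theta_k$.*

*Proof.* Inequality (7) rearranges to $\theta D_k\le\frac{1+r}2\Delta_k$. By H4 and (10), $D_k\le(1+\beta)\phi(x^k)$ and $\frac{1+r}2\Delta_k\ge\frac{1-r^2}2\phi(x^k)$. Hence

$$\bar\theta=\min\left\{\theta_{-1},\ \frac{1-r^2}{2(1+\beta)}\right\}$$

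satisfies (7) for every $k$. If $\theta_{k-1}\ge\bar\theta$ violates (7), then $D_k>0$ and Step 4 picks the largest solution of (7), which lies in $[\bar\theta,\theta_{k-1})$. The claim follows by induction. □

**Lemma 4.2.** *Under H2–H4, $\ \sum_k\phi(x^k)<\infty$ and $\sum_kt_k\|d^k\|^2<\infty$.*

*Proof.* For every $k$,

$$\Phi_{k+1}(x^{k+1},\theta_k)\le\Phi_k(x^k,\theta_k)-\tfrac{(1-r)^2}4\phi(x^k)+c\varepsilon_k, \tag{12}$$

$$\mathcal L_{k+1}(x^{k+1})\le\mathcal L_k(x^k)+\beta\phi(x^k)-\tfrac{\sigma_{\min}}4t_k\|d^k\|^2+\varepsilon_k. \tag{13}$$

If $d^k\ne0$, these follow from (8)–(10) and H4. If $d^k=0$, then $x^{k+1}=y^{k+1}$, and they follow from (7), (10) and H4.

Choose $M$ with $\mathcal L_k(x^k)-\phi(x^k)+M\ge0$ for all $k$, and put

$$V_k=\Phi_k(x^k,\theta_k)+M\theta_k=\phi(x^k)+\theta_k\big(\mathcal L_k(x^k)-\phi(x^k)+M\big)\ge0.$$

Using $\theta_{k+1}\le\theta_k$ and then (12), we get

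$$V_{k+1}\le\Phi_{k+1}(x^{k+1},\theta_k)+M\theta_k\le V_k-\tfrac{(1-r)^2}4\phi(x^k)+c\varepsilon_k.$$

Summing over $k$ proves the first claim. Summing (13) then proves the second, because $\{\mathcal L_k(x^k)\}$ is bounded. □

The next lemma takes the place of the step-size analysis.

**Lemma 4.3.** *Under H2–H4, $\ (s^k,\ell_k,d^k)\to0$.*

*Proof.* By (11), it suffices to prove that $d^k\to0$. Suppose instead that $\|d^k\|\ge\delta>0$ for all $k$ in an infinite set $K$. Lemma 4.2 gives $t_k\to0$ along $K$. So, for large $k\in K$, Step 5 provides a step $\tau=\hat t_k$ that fails (8) or (9), and $\tau\to0$. We show that $\tau$ eventually passes both tests.

Write $y,s,\ell,d$ for $y^{k+1},s^k,\ell_k,d^k$. Limits are taken along $K$, and $o(\tau)$ means $\tau$ times a quantity that tends to zero. The vectors $y$ and $d$ stay bounded, and continuous gradients are uniformly continuous on compact sets. Hence the mean value theorem gives

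$$q(y+\tau d)=q(y)+\tau\nabla q(y)^Td+o(\tau)$$

for $q=f,h_i,g_j$. The same holds for $q=\mathcal L_{k+1}$, since the multipliers are bounded.

We have $\phi(y)\le r\phi(x^k)\to0$ and $\varepsilon_k\to0$, and $(s,\ell)$ is bounded. Thus (4) yields

$$\nabla h_i(y)^Td=o(1),\qquad \nabla g_j(y)^Td\le-g_j^-(y)+o(1).$$

Once $\tau\le1$, it follows that

$$h_i(y+\tau d)=h_i(y)+o(\tau),\qquad g_j(y+\tau d)\le g_j(y)-\tau g_j^-(y)+o(\tau)\le g_j^+(y)+o(\tau).$$

Taking positive parts in the second relation, and then norms in both, we obtain

$$\phi(y+\tau d)\le\phi(y)+o(\tau). \tag{14}$$

For the Lagrangian, the expansion and (11) give

$$\mathcal L_{k+1}(y+\tau d)\le\mathcal L_{k+1}(y)-\tfrac{\sigma_{\min}}2\tau\|d\|^2-\tfrac12\tau\|(s,\ell)\|^2+o(\tau). \tag{15}$$

Since $\|d\|\ge\delta$ and $\gamma_c\le1/2$, inequality (15) shows that $\tau$ eventually passes (8). Now add (14) and (15) with weights $1-\theta_k$ and $\theta_k\ge\bar\theta$. For large $k\in K$,

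$$\Phi_{k+1}(y+\tau d,\theta_k)\le\Phi_{k+1}(y,\theta_k)-\tfrac12\bar\theta\sigma_{\min}\delta^2\tau+o(\tau)\le\Phi_{k+1}(y,\theta_k).$$

By (7) with $\theta=\theta_k$, and since $\Delta_k\ge0$, the step $\tau$ also passes (9). This is a contradiction. □

### 4.2 The main convergence result

The following statement contains [3, Theorem 5.8], which assumes H1 in addition.

**Theorem 4.4.** *Let $f$, $h$ and $g$ be continuously differentiable, and let Algorithm 1 generate infinite sequences satisfying H2–H4. Then $\{x^k\}$ and $\{y^k\}$ have the same limit points, and each of these is a CAKKT point of (NLP).*

*Proof.* By Lemma 4.3, $x^{k+1}-y^{k+1}=t_kd^k\to0$, so the two sequences have the same limit points. By Lemma 4.2, $\phi(y^{k+1})\le r\phi(x^k)\to0$, so these points are feasible. In the rest of the proof, all functions are evaluated at $y^{k+1}$.

Let $w^k$ be the projection in (6), so that $w^k\to0$. Applying (2) to the polyhedron (3), we find $u^k\in\mathbb R^m$ and $\nu^k\in\mathbb R^p_+$ with

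$$v^k-w^k=\Big((u_i^kh_i)_{i=1}^m,\ \ (\nu^k)^Tg^+,\ \ \nabla h\,u^k+\nabla g\,\nu^k\Big),\qquad (v^k-w^k)^Tw^k=-(\nu^k)^Tg^-. \tag{16}$$

By Lemma 4.3 and H2, we also have $v^k-w^k=(0,0,-\nabla\mathcal L_{k+1})+o(1)$. This vector is bounded, so the second identity in (16) gives $(\nu^k)^Tg^-\to0$. Comparing the three blocks of the first identity, we conclude that

$$u_i^kh_i\to0,\qquad \sum_j\nu_j^k|g_j|=(\nu^k)^T(g^+-g^-)\to0,\qquad \nabla\mathcal L_{k+1}+\nabla h\,u^k+\nabla g\,\nu^k\to0.$$

The estimates from Step 2 satisfy complementarity in the limit as well. They are bounded, so $\lambda_i^{k+1}h_i\to0$. Moreover,

$$-\mu_j^{k+1}g_j=\min\{-g_j,\mu_j^{k+1}\}\cdot\max\{-g_j,\mu_j^{k+1}\}\to0,$$

because the first factor tends to zero and the second is bounded.

Therefore the limits (1) hold with

$$\xi^k=y^{k+1},\qquad \hat\lambda^k=\lambda^{k+1}+u^k,\qquad \hat\mu^k=\mu^{k+1}+\nu^k\ge0.$$

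Passing to a subsequence that converges to a given limit point shows that this point is CAKKT. □

The proof is now complete. The remark and example below concern the removal of H1 and were not used above.

**Remark 2.** Under H2 and H4, backtracking in Step 5 still terminates for $C^1$ data when $c\ge\max\{1,\sqrt m+\sqrt p\}$. The two cases are those of [3, Theorem 4.3]. Fix $k$ with $d^k\ne0$ and let $t\downarrow0$. Test (8) eventually holds by (11). If $\Delta_k>0$, test (9) eventually holds by (7) and continuity. If $\Delta_k=0$, then $y^{k+1}$ is feasible, and (4) gives

$$\phi(y^{k+1}+td^k)\le(\sqrt m+\sqrt p)\,t\varepsilon_k+o(t).$$

Together with (11), this bounds the change of $\Phi_{k+1}(\cdot,\theta_k)$ along the step by $-\frac12\bar\theta\sigma_{\min}t\|d^k\|^2+ct\varepsilon_k+o(t)$. So (9) again follows from (7) for small $t$.

The uniform lower bound on $t_k$ that underlies the original proof can fail under the hypotheses of Theorem 4.4.

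**Example 4.1.** Minimize $f(x)=\frac23|x|^{3/2}$ over $\mathbb R$, with the single inactive constraint $g\equiv-1$. Take zero multipliers, $\varepsilon_k=0$ and $H_k=\sigma_{\min}=1$, and backtrack by halving from $t=1$. Then $y^{k+1}=x^k$, and Step 3 is satisfied by $\ell_k=0$ and $d^k=-f'(x^k)$. Here (8) implies (9), and the values $f(x^k)$ do not increase. Thus H2–H4 hold, although H1 does not.

Each map $x\mapsto x-2^{-i}f'(x)$ is finite-to-one, so only countably many starting points reach $0$ in finitely many iterations. For any other starting point, $|d^k|=|x^k|^{1/2}>0$ for all $k$. Since $f\ge0$, test (8) gives

$$\tfrac14t_k|d^k|^2\le f(x^k)=\tfrac23|d^k|^3.$$

Hence $t_k\le\frac83|d^k|\to0$ by Lemma 4.3.

## 5 Conclusion

The CAKKT convergence theorem of [3] follows from two telescoping sums, a first-order argument at a rejected step, and the optimality conditions of one projection. Under H2–H4, continuous differentiability of the data is enough.

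With H1, the longer analysis in [3] also yields a uniform lower bound on the steps and square summability of the directions. These intermediate estimates are not part of the theorem, and we have not reproved them. They remain relevant to complexity bounds, but they are not needed to identify the limit points.

## References

[1] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. Strict constraint qualifications and sequential optimality conditions for constrained optimization. *Mathematics of Operations Research*, 43(3):693–717, 2018.

[2] R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM Journal on Optimization*, 20(6):3533–3554, 2010.

[3] R. Andreani, A. Ramos, and L. D. Secchin. Improving the global convergence of Inexact Restoration methods for constrained optimization problems. *SIAM Journal on Optimization*, 34(4), 2024. Numbering refers to the preprint revised June 26, 2024.

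[4] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, Belmont, MA, 2nd edition, 1999.

[5] E. G. Birgin, L. F. Bueno, T. Martini, D. Moreno, T. A. Senne, and T. Siqueira. A general merit function-based global convergent framework for nonlinear optimization. Preprint, Optimization Online, 2024.

[6] E. G. Birgin, N. Krejić, and J. M. Martínez. Inexact restoration for derivative-free expensive function minimization and applications. arXiv:2009.09062, version of June 3, 2021.

[7] L. F. Bueno, G. Haeser, and J. M. Martínez. A flexible inexact-restoration method for constrained optimization. *Journal of Optimization Theory and Applications*, 165:188–208, 2015.

[8] J. V. Burke, F. E. Curtis, and H. Wang. A sequential quadratic optimization algorithm with rapid infeasibility detection. *SIAM Journal on Optimization*, 24(2):839–872, 2014.

[9] A. Fischer and A. Friedlander. A new line search inexact restoration approach for nonlinear programming. *Computational Optimization and Applications*, 46(2):333–346, 2010.

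[10] J. M. Martínez and E. A. Pilotta. Inexact-restoration algorithm for constrained optimization. *Journal of Optimization Theory and Applications*, 104(1):135–163, 2000.

[11] J. M. Martínez and B. F. Svaiter. A practical optimality condition without constraint qualifications for nonlinear programming. *Journal of Optimization Theory and Applications*, 118(1):117–133, 2003.
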